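\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\hms}[1]{\textup{LSP(#1)}}
\newcommand{\sparagraph}[1]{\medskip\noindent\textbf{#1}\quad}

\title{Continuous Lot Sizing with Switching Costs for Two Products:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider one machine that must meet constant demands for two products
without backlogs. Production rates can be chosen freely up to given maxima,
stock incurs linear holding costs, and the machine can switch products at any
time. Switching back and forth has a positive cost. The aim is a cyclic
schedule of least average cost.

Gabay, Grigoriev, Kreuzen and Oosterwijk gave a formula for the optimum. We
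show that it fails on some instances. We then determine the optimum of every
feasible instance from a single integral inequality, with no exchange
arguments, and recover their theorem on exactly those instances where it is
true. We also give a short proof of their theorem on one product made in
batches of a fixed size.
\end{abstract}

\section{Introduction}

In high multiplicity scheduling, a handful of numbers describes an instance
whose schedules can be arbitrarily long and irregular. Even for two products,
a proof of optimality has to account for all of them. Gabay, Grigoriev,
Kreuzen and Oosterwijk~\cite{GGKO} approach the continuous two-product lot
sizing problem by modifying a schedule in four steps. They remove idle time,
restrict the production rates, reduce to one production period per product,
and delete one of the four remaining phases. Optimizing the resulting
three-phase cycle gives their main result, \cite[Theorem~2]{GGKO}.

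The fourth step is not valid, and \emph{the theorem is false as printed}
(Example~\ref{ex}). We therefore prove a corrected statement,
Theorem~\ref{thm:C2}, which gives an optimal schedule, its length and its cost
for every feasible instance with positive total switching cost.
Corollary~\ref{cor} says exactly when the printed formula is right.

The proof needs none of the four steps, and it does not assume that an optimum
exists. We bound the holding costs of an arbitrary schedule by the squared
lengths of its production gaps, apply the Cauchy--Schwarz and AM--GM
inequalities, and exhibit a schedule that attains the bound. The other theorem
of~\cite{GGKO}, on a single product, is correct. We prove it by reducing the
stock modulo the batch size.

\sparagraph{Related Work.}
The model and notation come from~\cite{GGKO}, as does the two-phase form of a
production period used in our construction. Grigoriev et al.~\cite{GKO} give
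structural results and approximation algorithms for any number of products.
Elhafsi and Bai~\cite{EB} determine an optimal cycle for a two-product model
with setup times and backlogs.

With time reversed, the stocks behave like fluid queues sharing a server.
Van Eekelen~\cite{E} and van Zwieten et al.~\cite{ZLA} study optimal cycles
for two such queues with setup times. Chase and Ramadge~\cite{CR} and Lan and
Olsen~\cite{LO} derive lower bounds for several queues. Phases run at the
demand rate, and convexity bounds in terms of switching frequencies and time
shares, are familiar from this literature. We claim no novelty for them or for
the shape of the optimal cycle. The identity behind Lemma~\ref{lem:gaps} is a
deterministic form of the quadratic potential and work decomposition arguments
of queueing theory; see Bertsimas and Ni\~no-Mora~\cite{BN}. Our contribution
is to let this identity replace the structural analysis of~\cite{GGKO}, and to
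correct the outcome of that analysis.

\section{The Model and a Basic Inequality}\label{sec:model}

Product $i$ has a maximum production rate $p_i$, a demand rate $d_i$ and a
holding cost $h_i$, all positive. A switch from $i$ to $j\neq i$ takes no time
and costs $s_{i,j}$. Write $\rho_i=d_i/p_i$.

In the \textbf{Continuous} problem with two products, \hms{C,2}, a cyclic
schedule $S$ of length $C$ consists of finitely many \emph{phases}. In phase
$[a,b]_i^r$ the machine is set up for product $i$ and makes it at rate
$r\in[0,p_i]$. An idle machine keeps its setup and runs at rate $0$. Time is
read modulo $C$. A \emph{production period} of $i$ is a maximal interval in
which the machine is set up for $i$, and the intervals between these periods
are the \emph{gaps} of $i$.

Let $r_i^t$ be the rate at which $i$ is made at time $t$, so that $r_i^t=0$ in
the gaps. The stock $q_i^t$ changes at rate $r_i^t-d_i$. The schedule is
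\emph{feasible} if all stocks are nonnegative and $q_i^C=q_i^0$. Its total
cost is the sum of its switching costs and the holding costs
$h_i\int_0^C q_i^t\,dt$. Dividing by $C$ gives the average cost $\bar c(S)$,
which is to be minimized.

A feasible cycle makes $d_iC$ units of product $i$, so it is set up for $i$
during at least a fraction $\rho_i$ of the time. Feasibility thus requires
$\rho_1+\rho_2\le1$. In particular $d_i<p_i$, and we may define
\[
w_i=\frac{h_id_ip_i}{2(p_i-d_i)}\;.
\]

\begin{lemma}\label{lem:gaps}
If the gaps of product $i$ in a feasible schedule for \hms{C,2} have lengths
$a_1,\dots,a_k$, then its holding costs per cycle are at least
$w_i\sum_j a_j^2$. Equality holds if and only if its stock is zero at the end
of each gap and, inside its phases, the rate is $p_i$ whenever the stock is
positive.
\end{lemma}

\begin{proof}
We drop the index $i$. Since $(r^t-d)q^t$ is the derivative of
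$\frac12(q^t)^2$, its integral over a cycle vanishes. Hence
\[
(p-d)\int_0^C q^t\,dt
\;=\;\int_0^C (p-r^t)\,q^t\,dt
\;\ge\; p\int_{\text{gaps}}q^t\,dt
\;\ge\;\frac{pd}{2}\sum_{j=1}^k a_j^2\;.
\]
The first inequality discards the nonnegative integrand $(p-r^t)q^t$ on the
production periods. The second holds because
$q^t=q^e+d(e-t)\ge d(e-t)$ in a gap that ends at time $e$. Both are tight
exactly under the stated conditions. Now multiply by $h/(p-d)$.
\end{proof}

\section{Fixed Case with a Single Product}

This section is independent of the two-product result. In the \textbf{Fixed}
problem \hms{F,1}, time is discrete and $d_1\le p_1$ are positive integers. In
time unit $t$ the machine makes $\pi_1^t\in\{0,p_1\}$ units, and it pays
$h_1q_1^t$ for the stock $q_1^t=q_1^{t-1}+\pi_1^t-d_1$. The stock must again
be nonnegative and periodic. The following theorem contains Theorem~1 and
Lemmas~4 and~5 of~\cite{GGKO}.

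\begin{theorem}\label{thm:F1}
Let $G=\gcd(p_1,d_1)$. Every optimal schedule for \hms{F,1} produces in
exactly those time units $t$ with $q_1^{t-1}<d_1$. The least average cost is
$h_1(p_1-G)/2$. It is attained by a cycle of length $p_1/G$, and no feasible
cycle is shorter.
\end{theorem}

\begin{proof}
Given a feasible schedule, let $z^t=q_1^t\bmod p_1\in[0,p_1)$. Then
$z^t\equiv z^{t-1}-d_1\pmod{p_1}$, that is,
\[
z^t=\begin{cases}
z^{t-1}+p_1-d_1&\text{if }z^{t-1}<d_1,\\
z^{t-1}-d_1&\text{otherwise.}
\end{cases}
\]
So $z$ is itself the stock of a feasible schedule, and that schedule follows
the stated rule. As $z^t\le q_1^t$ for all $t$, an optimal schedule must have
$q_1^t=z^t$ for all $t$.

For any $z^0\in[0,p_1)$, the sequence $z^t=(z^0-td_1)\bmod p_1$ has least
period $p_1/G$. In one period it takes each value $(z^0\bmod G)+jG$ with
$0\le j<p_1/G$ once. Its mean is therefore $(z^0\bmod G)+(p_1-G)/2$, which is
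minimized by $z^0=0$.
\end{proof}

\section{Continuous Case with Two Products}

Assume that $\rho_1+\rho_2\le1$ and that $s=s_{1,2}+s_{2,1}$ is positive. We
need no ordering of $h_1$ and $h_2$. If the machine is set up for product~1
during a fraction $x$ of a feasible cycle, then by Section~\ref{sec:model}
$x$ lies in the interval $I=[\rho_1,1-\rho_2]$. Define
\[
K(x)=w_1(1-x)^2+w_2x^2\;.
\]
We begin with a lower bound for all schedules.

\begin{lemma}\label{lem:lower}
A feasible schedule $S$ that is set up for product~1 during a fraction $x$ of
the time satisfies $\bar c(S)\ge2\sqrt{sK(x)}$.
\end{lemma}

\begin{proof}
The two products alternate, so they have the same number $k\ge1$ of gaps, and
the switching costs per cycle are $ks$. The gaps of product~1 have total
length $(1-x)C$, and those of product~2 have total length $xC$. By
Lemma~\ref{lem:gaps}, the inequality $\sum_j a_j^2\ge(\sum_j a_j)^2/k$, and
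AM--GM,
\begin{equation}\label{eq:lower}
\bar c(S)\;\ge\; s\,\frac kC+K(x)\,\frac Ck\;\ge\;2\sqrt{sK(x)}\;.\qedhere
\end{equation}
\end{proof}

The next lemma supplies schedules that meet this bound.

\begin{lemma}\label{lem:upper}
For $x\in I$ and $C>0$, let $b_1=d_1(1-x)C/(p_1-d_1)$ and
$b_2=d_2xC/(p_2-d_2)$. The schedule
\[
S(x,C)=[0,\,xC-b_1]_1^{d_1},\ [xC-b_1,\,xC]_1^{p_1},\
[xC,\,C-b_2]_2^{d_2},\ [C-b_2,\,C]_2^{p_2}\;,
\]
with empty phases omitted and with $q_1^0=q_2^{xC}=0$, is feasible and has
average cost $s/C+K(x)C$.
\end{lemma}

\begin{proof}
The phases fit, because $b_1\le xC$ is equivalent to $x\ge\rho_1$, and
$b_2\le(1-x)C$ to $1-x\ge\rho_2$. The stock of $i$ stays at zero during the
phase of rate $d_i$. It then rises to $(p_i-d_i)b_i$, which is exactly the
demand during the following gap, and so it returns to zero when the gap ends.
Thus the schedule is feasible and Lemma~\ref{lem:gaps} holds with equality
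for both products. The total cost is $s+K(x)C^2$.
\end{proof}

For $C=\sqrt{s/K(x)}$ this average cost equals the lower bound
$2\sqrt{sK(x)}$. It only remains to minimize $K$ over $I$. Since $K$ is a
strictly convex parabola with vertex at $w_1/(w_1+w_2)$, its unique minimizer
on $I$ is the point of $I$ nearest to the vertex. This proves the main result.

\begin{theorem}\label{thm:C2}
Consider an instance of \hms{C,2} with $\rho_1+\rho_2\le1$ and $s>0$, and let
\[
x^*=\min\Bigl\{1-\rho_2,\ \max\Bigl\{\rho_1,\ \frac{w_1}{w_1+w_2}\Bigr\}\Bigr\},
\qquad C^*=\sqrt{\frac{s}{K(x^*)}}\;.
\]
Then $S(x^*,C^*)$ is optimal among all cyclic schedules. It has length $C^*$
and average cost $2\sqrt{sK(x^*)}$.
\end{theorem}

The assumption $s>0$ is needed. If $s=0$, every schedule has positive cost by
Lemma~\ref{lem:gaps}, while the cost of $S(x,C)$ tends to $0$ with $C$, so
there is no optimum.

\begin{remark}
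The equality cases give the structure of all optimal schedules. An optimal
schedule has $x=x^*$ and equality throughout~\eqref{eq:lower}. So $C/k=C^*$,
the gaps of each product have equal lengths, and Lemma~\ref{lem:gaps} is
tight. Every production period therefore starts with zero stock, runs at rate
$d_i$ while the stock stays zero, and runs at rate $p_i$ from then on, ending
with exactly the demand of the next gap in stock. Up to a shift in time, the
schedule is a repetition of $S(x^*,C^*)$.
\end{remark}

We finally return to \cite[Theorem~2]{GGKO}. With the products labelled so
that $h_1<h_2$, it asserts that some optimal schedule has length
$t^*p_1/d_1$ and average cost $\bar c(t^*)$, where $t^*>0$ minimizes
\begin{equation}\label{eq:printed}
\bar c(t)=\left(\frac{h_1(p_1-d_1)}{2}
+\frac{h_2d_1d_2}{2p_1}\Bigl(1+\frac{d_2}{p_2-d_2}\Bigr)\right)t
+\frac{sd_1}{p_1t}\;.
\end{equation}

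\begin{corollary}\label{cor}
For an instance with $\rho_1+\rho_2\le1$ and $s>0$, the conclusion of
\cite[Theorem~2]{GGKO} holds if and only if
\[
\rho_1+\rho_2=1\qquad\text{or}\qquad h_1p_1(p_2-d_2)\le h_2d_2p_2\;.
\]
\end{corollary}

\begin{proof}
Substituting $t=\rho_1C$ turns~\eqref{eq:printed} into $K(\rho_1)C+s/C$. Hence
$t^*p_1/d_1=\sqrt{s/K(\rho_1)}$ and $\bar c(t^*)=2\sqrt{sK(\rho_1)}$. By
Theorem~\ref{thm:C2} and the uniqueness of $x^*$, the conclusion holds exactly
when $x^*=\rho_1$. This means that $I$ is a single point or that
$w_1(1-\rho_1)\le w_2\rho_1$. Since $w_1(1-\rho_1)=h_1d_1/2$, these are the
two stated conditions.
\end{proof}

Both conditions can fail. The following instance can be checked without any of
the results above.

\begin{example}\label{ex}
Let $d_1=d_2=1$, $p_1=p_2=5$, $h_1=1$, $h_2=2$ and $s_{1,2}=s_{2,1}=30$. Then
\eqref{eq:printed} reads $\bar c(t)=9t/4+12/t$, so
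$\bar c(t^*)=\sqrt{108}>10$. Now take
\[
[0,2]_1^1,\ [2,4]_1^5,\ [4,11]_2^1,\ [11,12]_2^5
\]
with $q_1^0=0$ and $q_2^0=4$. Read cyclically, the stock of product~1 forms a
triangle of base $10$ and height $8$, and that of product~2 a triangle of base
$5$ and height $4$. The average cost is $(60+40+2\cdot10)/12=10$.

The proof of \cite[Lemma~8]{GGKO} would delete the first phase and adjust the
production of product~2. This lowers the total cost from $120$ to $105$, but
it also shortens the cycle from $12$ to $10$, so the average cost rises to
$10.5$. Exchanging the labels of the products does not repair the formula,
which then gives $\sqrt{198}$.
\end{example}

\end{document}
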